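# Individual lower bounds under a multi-index constraint: when a fixed function pays for an unknown orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-index regression with a Hölder link, not knowing the orientation costs a factor $\ln n$ in sample size for estimation at a point. The known lower bounds use a different function for every $n$. We determine when one function, chosen against a given sequence of estimators, can impose this cost infinitely often. For regular light-tailed noise and a known regular design that is positive near the point, this is possible exactly when the link is anisotropic, or there is a single index and the smoothness is below $1/2$. In these cases one function imposes the factor $\ln(n_j/n_{j-1})$ at all terms of any sufficiently lacunary sequence of sample sizes. If $n_j/n_{j-1}\to\infty$, it can impose the full logarithm at all large $n_j$ if and only if $\liminf \ln n_j/\ln n_{j-1}>1$. We also construct a minimax rate-optimal estimator whose cost is bounded on logarithmic average over $n$, uniformly over the class.

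## 1. Introduction

A minimax lower bound exhibits a difficult function for each sample size. It need not say much about a function that stays fixed while observations accumulate. We study this question for the estimation of $F(t)$, at a given $t\in\mathbb R^d$, from
$$
Y_i=F(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$
under the risk $\mathcal R_n(\tilde F,F)=(\mathbb E_F|\tilde F-F(t)|^r)^{1/r}$, $r\ge1$. The function has the multi-index form $F(x)=f(\Theta x)$. The matrix $\Theta$ has $m\le d$ orthonormal rows, and the link $f$ has Hölder smoothness $\beta_k$ in its $k$th argument. Put
$$
s=2+\sum_{k=1}^m\beta_k^{-1},\qquad \psi_n=(n^{-1}\ln n)^{1/s},\qquad \pi_n(\tilde F,F)=n\,\mathcal R_n(\tilde F,F)^s .
$$
For known $\Theta$ the minimax rate is $n^{-1/s}$. We therefore call $\pi_n$ the *price*: it is the factor lost in sample size.

Serdyukova (2026) proved that the minimax risk is at least of order $\psi_n$ when $m<d$, and also when $m=d$ and the $\beta_k$ are not all equal. The single-index case is due to Lepski and Serdyukova (2014). In a density model, Lepski and Rebelles (2020) identified the price with the logarithm of the number of admissible rotations. In all these lower bounds the hypotheses change with $n$. Upper bounds with the logarithm were obtained for structural models in white noise by Goldenshluger and Lepski (2008, 2009).

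Lower bounds attained at a fixed function are called *individual*. For integrated losses they go back to Birgé (1986) and Antos, Györfi and Kohler (2000), whose device of adding perturbations at infinitely many scales we also use. They do not follow from minimax bounds (Brown, Low and Zhao, 1997). Here there is a specific obstacle: all scales share one orientation, and a perturbation that has become visible discloses it. Indeed, in a fixed smooth single-index model the link can be estimated as if the index were known (Carroll, Fan, Gijbels and Wand, 1997).

This note makes two contributions, under the conditions on noise and design given in Section 2. First, Theorem 1 strengthens the logarithmic lower bound to an individual one when the link is anisotropic, or when $m=1$ and $\beta_1<1/2$. Second, we find the limits of such a strengthening.

- For all other smoothness parameters, the price can be kept bounded at every fixed function (Proposition 1).
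- In the two cases of Theorem 1, the price that can be imposed at both of two sample sizes $n\le n'\le n^2$ has exact order $\ln(n'/n)+(n/n')\ln n'$ (Theorem 2).
- For all $m$, $d$ and $\boldsymbol\beta$, one estimator has price $O(\ln n)$ at each $n$ and $O(1)$ on logarithmic average (Theorem 3).

The $O(\ln n)$ bound is, for a known design, the matching upper bound left open by Serdyukova (2026). That bound is to be expected from the work of Goldenshluger and Lepski; the point of Theorem 3 is the average.

The results are in Section 2 and their proofs in Section 3. Section 4 describes what remains open.

## 2. Setting and results

**Smoothness classes.** Fix $d\ge2$, $1\le m\le d$, $\boldsymbol\beta\in(0,\infty)^m$ and $L>0$. Let $l_k$ be the integer with $l_k<\beta_k\le l_k+1$, let $D_k$ denote differentiation in the $k$th variable, and let $e_k$ be the $k$th coordinate vector.

**Definition 1.** The class $\mathbb H$ consists of the functions $f:\mathbb R^m\to\mathbb R$ such that, for each $k$, the derivatives $D_k^if$, $0\le i\le l_k$, are continuous and bounded by $L$, and
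$$
|D_k^{l_k}f(z+\tau e_k)-D_k^{l_k}f(z)|\le L|\tau|^{\beta_k-l_k},\qquad z\in\mathbb R^m,\ \tau\in\mathbb R .
$$
The class $\mathbb F$ consists of the functions $x\mapsto f(\Theta x)$ with $f\in\mathbb H$, $\Theta\in\mathbb R^{m\times d}$ and $\Theta\Theta^\top=I_m$.

This is the class of Serdyukova (2026). Exactly one of the following cases occurs.

- **(I)** The $\beta_k$ are not all equal.
- **(II)** $m=1$ and $\beta_1<1/2$.
- **(III)** All $\beta_k$ equal some $\beta$, and $2\beta+m\ge2$.

**Assumptions.** The pairs $(X_i,\varepsilon_i)$ are i.i.d. copies of $(X,\varepsilon)$, whose two components are independent with densities $g$ and $p$. The first two assumptions are used only for lower bounds.

**Assumption 1.** We have $p>0$, and for some $q,Q>0$,
$$
\int \frac{p(y+u)\,p(y+v)}{p(y)}\,dy\le1+Q|uv|,\qquad |u|,|v|\le q .
$$

**Assumption 2.** For some $\mathfrak g>0$ and every matrix $O$ with orthonormal rows, $OX$ has a density bounded by $\mathfrak g$. In case (II), moreover, $\mathbb E\big[|X-t|^2\mathbf 1\{|\theta^\top(X-t)|\le h\}\big]\le\mathfrak gh$ for all unit vectors $\theta$ and all $h>0$.

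Apart from the extra condition in case (II), these are the assumptions of Serdyukova (2026). The next one is used only for upper bounds.

**Assumption 3.** We have $\mathbb E\varepsilon=0$ and $\mathbb Ee^{|\varepsilon|/\sigma_0}<\infty$ for some $\sigma_0>0$. The density $g$ is bounded away from zero near $t$.

All three hold for centred Gaussian noise when the design is a nondegenerate Gaussian or is uniform on a ball around $t$. Estimators may use $g,p,\boldsymbol\beta,L,r$ and may be randomized. A subscript $n$ on an estimator is its sample size. Unless otherwise indicated, positive constants $c,C,\dots$ depend only on $d,m,\boldsymbol\beta,L,r,t,g,p$.

**Results.**

**Theorem 1 (One function for infinitely many sample sizes).** *Let Assumptions 1 and 2 hold, in case (I) or (II). There are constants $R,\varkappa>0$ with the following property. For any integers $1=n_0<n_1<\cdots$ with $n_j\ge Rn_{j-1}$ and any estimators $\tilde F_{n_j}$, there is a function $F\in\mathbb F$ such that*
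$$
\mathbb P_F\left\{|\tilde F_{n_j}-F(t)|\ge\varkappa\left(\frac{\ln(n_j/n_{j-1})}{n_j}\right)^{1/s}\right\}\ge\frac14\qquad\text{for every }j\ge1 .
$$

The term $j=1$ alone gives the minimax lower bound of order $\psi_n$.

**Theorem 2 (Two sample sizes).** *Let $n$ be large enough and $n\le n'\le n^2$. Put*
$$
\lambda(n,n')=\ln\frac{n'}n+\frac n{n'}\ln n',\qquad
\Pi(n,n')=\inf_{\tilde F_n,\tilde F_{n'}}\ \sup_{F\in\mathbb F}\ \min\{\pi_n(\tilde F_n,F),\pi_{n'}(\tilde F_{n'},F)\}.
$$
*Under Assumptions 1 and 2, in case (I) or (II), $\Pi(n,n')\ge c\lambda(n,n')$. Under Assumption 3, in all cases, $\Pi(n,n')\le C\lambda(n,n')$.*

**Theorem 3 (All sample sizes).** *Under Assumption 3, in all cases, there are estimators $\hat F_n$ such that for every $N\ge2$,*
$$
\sup_{F\in\mathbb F}\pi_N(\hat F_N,F)\le C\ln N,\qquad \sup_{F\in\mathbb F}\ \sum_{n\le N}\frac{\pi_n(\hat F_n,F)}{n}\le C\ln N .
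$$

**Proposition 1 (The remaining links).** *Under Assumption 3, in case (III), there are estimators $\hat F_n$ such that $\sup_n\pi_n(\hat F_n,F)<\infty$ for every $F\in\mathbb F$. If $m=d$, the bound is uniform in $F$.*

**Corollary 1.** *Let Assumptions 1–3 hold and let $n_j/n_{j-1}\to\infty$. The following are equivalent.*

*(a) For every sequence of estimators there is $F\in\mathbb F$ with $\liminf_j\psi_{n_j}^{-1}\mathcal R_{n_j}(\tilde F_{n_j},F)>0$.*

*(b) Case (I) or (II) holds, and $\liminf_j\ln n_j/\ln n_{j-1}>1$.*

The lower and upper logarithmic densities of $\mathcal N\subset\mathbb N$ are the lower and upper limits of $(\ln N)^{-1}\sum_{n\in\mathcal N,\,n\le N}n^{-1}$.

**Corollary 2.** *Let Assumptions 1–3 hold, in case (I) or (II), and let $\lambda\ge1$. For every sequence of estimators there is $F\in\mathbb F$ for which $\{n:\pi_n\ge\lambda\}$ has lower logarithmic density at least $c/\lambda$. For the estimators of Theorem 3, this set has upper logarithmic density at most $C/\lambda$ for every $F\in\mathbb F$.*

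*Remark 1.* Whenever the minimax rate is $\psi_n$, moving the supremum inside the sum in Theorem 3 changes its order from $\ln N$ to $\ln^2N$. The last assertion of Proposition 1 extends to all $\beta$ the absence of the logarithm for isotropic links with $m=d$, which Serdyukova (2026) proved for $\beta\le1$.

*Remark 2 (Mechanism).* Informally, a bump with widths $h_1<h_2$ that has been detected locates the axes only to within an angle $h_1/h_2$. The next bump is more eccentric. Inside the remaining interval it has a number of distinguishable directions that is a power of $n_j/n_{j-1}$.

For an isotropic link and $m<d$, old bumps must instead turn together with the index space, and a turn much larger than $n^{-1/2}$ is noticed. A new bump resolves angles of order $n^{-1/(2\beta+m)}$. It has room to hide only if $2\beta+m<2$, which is case (II).

## 3. Proofs

By translation we take $t=0$. Matrices carry the operator norm. We write $\|U\|_g^2=\mathbb EU^2(X)$, $P_F^n$ for the law of the sample, and $\mathrm{TV}$ for total variation distance.

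### 3.1. A bound for mixtures

We use the standard second moment argument.

**Lemma 1.** *Under Assumption 1, if $\|G_i-G\|_\infty\le q$ for $i=1,\dots,N$, then*
$$
4\,\mathrm{TV}^2\Big(\frac1N\sum_iP^n_{G_i},P^n_G\Big)\le\frac1{N^2}\sum_{i,i'}\exp\big\{nQ\,\mathbb E|(G_i-G)(X)\,(G_{i'}-G)(X)|\big\}-1 .
$$

*Proof.* Let $Z_i=dP^n_{G_i}/dP^n_G$, and let $\bar Z$ be the average of the $Z_i$. By independence and Assumption 1, $\mathbb E_GZ_iZ_{i'}$ is at most the displayed exponential. Finally, $2\,\mathrm{TV}=\mathbb E_G|\bar Z-1|\le(\mathbb E_G\bar Z^2-1)^{1/2}$. ∎

### 3.2. Common construction

Each step uses a fan of rotated bumps, as in Serdyukova (2026). We nest the fans so that their sum has a single orientation. Constants $b$, $a\le\min(1,q)$ and $R\ge3$ are chosen in this order. In this subsection $C$ does not depend on $a$ or on large $R$, and $o(1)$ refers to $R\to\infty$, uniformly in $j$ and in all choices made.

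**Scales.** Put $R_j=n_j/n_{j-1}$ and $\ell_j=\ln R_j$ for $j\ge1$, and $\ell_0=1$. Let
$$
A_j=(\ell_j/n_j)^{1/s},\qquad h_{j,k}=A_j^{1/\beta_k},\qquad H_j=\operatorname{diag}(h_{j,1},\dots,h_{j,m}).
$$
Then $A_0=1$ and
$$
n_jA_j^2\det H_j=\ell_j,\qquad (A_j/A_{j-1})^s\le\ell_j/R_j\le R_j^{-1/2}. \tag{2}
$$
In case (I), relabel so that $\beta_1<\beta_2$ and put $\omega_j=h_{j,1}/h_{j,2}$. In case (II), put $\omega_j=h_{j,1}$. By (2) we can fix $b>0$, depending only on $\boldsymbol\beta$, such that
$$
\omega_j/\omega_{j-1}\le R_j^{-3b},\qquad\text{and in case (II) also}\quad(\omega_j/\omega_{j-1})^{1-2\beta_1}\le R_j^{-5b}. \tag{3}
$$

**The bumps.** In case (I), let $\Theta_\varphi$ have the rows
$$
(\cos\varphi)e_1+(\sin\varphi)e_2,\quad-(\sin\varphi)e_1+(\cos\varphi)e_2,\quad e_3,\ \dots,\ e_m .
$$
In case (II), keep only the first row. Take a smooth $W:\mathbb R^m\to[0,1]$ equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$, and set
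$$
B_{j,\varphi}(x)=aA_jW(H_j^{-1}\Theta_\varphi x).
$$
Step $j$ consists in choosing $\sigma_j\in[-1,1]$ and $i_j\in\{1,\dots,N_j\}$, where $N_j=\lfloor R_j^b\rfloor$. Starting from $\varphi_0=0$ and $F_0=0$, define
$$
\varphi_j=\varphi_{j-1}+i_jR_j^b\omega_j,\qquad
F_j=\begin{cases}\sum_{k=1}^j\sigma_kB_{k,\varphi_k}&\text{in case (I)},\\[1mm] \sum_{k=1}^j\sigma_kB_{k,\varphi_j}&\text{in case (II)}.\end{cases}
$$
By (3), $\varphi_j-\varphi_{j-1}\le R_j^{2b}\omega_j\le R^{-b}\omega_{j-1}$. For large $R$, therefore, $\varphi_j$ has a limit $\varphi_\infty$, and
$$
0\le\varphi_\infty-\varphi_j\le\omega_j\le1,\qquad\sum_{k>j}A_k\le A_j/2\qquad(j\ge0). \tag{4}
$$
The $F_j$ converge pointwise to a function $F$. All these functions are bounded by $a/2$, so Lemma 1 applies to them.

*(i) Membership.* We have $F(x)=f(\Theta_{\varphi_\infty}x)$, where
$$
f=\sum_{j\ge1}f_j,\qquad f_j(z)=a\sigma_jA_jW(T_jH_j^{-1}z).
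$$
In case (II), $T_j=1$. In case (I), $T_j=H_j^{-1}S_jH_j$, where $S_j$ rotates the first two coordinates through an angle of size $\varphi_\infty-\varphi_j$. By (4), the entries of the nontrivial $2\times2$ blocks of $T_j^{\pm1}$ are at most $1$ in absolute value. Hence $\|T_j^{\pm1}\|\le2$, and
$$
\|D_k^if_j\|_\infty\le Ca\,h_{j,k}^{\beta_k-i},\qquad0\le i\le l_k+1 .
$$
For $i\le l_k$ these bounds decrease geometrically in $j$, so $D_k^if$ is continuous and bounded by $Ca$.

The derivatives of $f_j$ of positive order vanish outside $\{1/2\le|H_j^{-1}z|\le4\}$. For large $R$ these sets are pairwise disjoint. Put $\vartheta=\beta_k-l_k\in(0,1]$, and consider the increment of $D_k^{l_k}f$ over a step $\tau e_k\ne0$.

- The terms with $h_{j,k}\le|\tau|$ contribute at most $Ca\sum h_{j,k}^\vartheta\le Ca|\tau|^\vartheta$.
- The finitely many other terms have derivatives of order $l_k+1$ with disjoint supports. They contribute at most $Ca|\tau|\max h_{j,k}^{\vartheta-1}\le Ca|\tau|^\vartheta$.

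For small $a$, therefore, $F\in\mathbb F$. The same argument shows that $F_1\in\mathbb F$.

*(ii) The current step is hidden.* Fix the earlier choices and $\sigma_j$, and let $G_i$ be the function $F_j$ obtained with $i_j=i$. Write $G_i-F_{j-1}=\sigma_jB_i+U_i$, where $B_i$ is the new bump and $U_i$ is the effect of turning the old ones. Assumption 2 and (2) give $n_j\|B_i\|_g^2\le Ca^2\ell_j$.

For $i\ne i'$, the two angles lie in $[0,1]$ and differ by at least $R_j^b\omega_j$. On the support of $B_iB_{i'}$, the point $(x_1,x_2)$ lies in two strips of width $4h_{j,1}$, whose intersection has area at most $Ch_{j,1}^2/(R_j^b\omega_j)$. Also $|x_k|\le2h_{j,k}$ for $3\le k\le m$. In both cases this support has probability at most $CR_j^{-b}\det H_j$, so
$$
n_j\,\mathbb E|B_i(X)B_{i'}(X)|\le C\ell_jR_j^{-b}.
$$

In case (I), $U_i=0$. In case (II), Assumption 2 gives
$$
\|\partial_\varphi B_{k,\varphi}\|_g^2\le CA_k^2\omega_k^{-2}\,\mathbb E\big[|X|^2\mathbf 1\{|\Theta_\varphi X|\le2\omega_k\}\big]\le C\omega_k^{2\beta_1-1}.
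$$
Since $\beta_1<1/2$, these bounds increase geometrically in $k$. Integrating over the angle and summing over $k<j$ yields $\|U_i\|_g\le CR_j^{2b}\omega_j\omega_{j-1}^{\beta_1-1/2}$. As $n_j\omega_j^{2\beta_1+1}=\ell_j$, (3) gives
$$
n_j\|U_i\|_g^2\le C\ell_jR_j^{4b}(\omega_j/\omega_{j-1})^{1-2\beta_1}\le C\ell_jR_j^{-b}.
$$

In both cases, by the Cauchy–Schwarz inequality,
$$
\begin{aligned}
n_j\|G_i-F_{j-1}\|_g^2&\le Ca^2\ell_j+o(1),\\
n_j\,\mathbb E|(G_i-F_{j-1})(X)\,(G_{i'}-F_{j-1})(X)|&\le C\ell_jR_j^{-b/2}=o(1)\qquad(i\ne i').
\end{aligned} \tag{5}
$$
Choose $a$ so small that also $QCa^2\le b/2$. The diagonal terms in Lemma 1 then total at most $N_j^{-1}R_j^{b/2}e^{o(1)}=o(1)$, and the others total at most $1+o(1)$. For large $R$,
$$
\mathrm{TV}\Big(\frac1{N_j}\sum_iP^{n_j}_{G_i},\,P^{n_j}_{F_{j-1}}\Big)\le\frac18 . \tag{6}
$$

*(iii) Later steps are hidden.* By (5), (2) and Fatou's lemma,
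$$
\sqrt{n_j}\,\|F-F_j\|_g\le C\sum_{k>j}\Big(\frac{n_j\ell_k}{n_k}\Big)^{1/2}\le C\sum_{k>j}R^{-(k-j)/4}=o(1).
$$
Lemma 1 with $N=1$ shows that, for large $R$ and whatever the later choices are,
$$
\mathrm{TV}(P_F^{n_j},P_{F_j}^{n_j})\le1/8 . \tag{7}
$$

### 3.3. Proof of Theorem 1

We make the choices inductively. Given $F_{j-1}$, choose $\sigma_j\in\{-1,1\}$ so that the event
$$
\mathcal E_j=\{\sigma_j(\tilde F_{n_j}-F_{j-1}(0))\le0\}
$$
has probability at least $1/2$ under $F_{j-1}$. By (6), we can choose $i_j$ so that $\mathbb P_{F_j}(\mathcal E_j)\ge3/8$. By (7), the limit $F\in\mathbb F$ satisfies $\mathbb P_F(\mathcal E_j)\ge1/4$ for every $j$. Finally, by (4),
$$
\sigma_j\big(F(0)-F_{j-1}(0)\big)\ge aA_j-a\sum_{k>j}A_k\ge aA_j/2 .
$$
The theorem follows with $\varkappa=a/2$. ∎

### 3.4. Kernel estimators

Under Assumption 3, fix $\rho>0$ such that $g$ is bounded away from zero on $\{|x|\le8\rho\}$. Fix an integer $\nu>\max_k\beta_k$. Let $K$ be a smooth function supported in $\{|u|<\rho\}\subset\mathbb R^d$, with integral one and vanishing moments of orders $1,\dots,\nu-1$.

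Let $\mathcal O$ be the orthogonal group of $\mathbb R^d$. For $O\in\mathcal O$ and $0<A\le1$ put
$$
H(A)=\operatorname{diag}(A^{1/\beta_1},\dots,A^{1/\beta_m},1,\dots,1),\quad M(O,A)=O^\top H(A),\quad K_{O,A}(x)=A^{2-s}K\big(M(O,A)^{-1}x\big).
$$
For $F=f(\Theta\,\cdot)\in\mathbb F$, we denote by $O_0$ an orthogonal matrix whose first $m$ rows form $\Theta$. Definition 1 implies $|F(x)-F(y)|\le C|x-y|^{\beta_*}$, where $\beta_*=\min(1,\beta_1,\dots,\beta_m)$.

**Lemma 2.** *If a $d\times d$ matrix $M$ satisfies $\|M(O_0,A)^{-1}M\|\le4$, then*
$$
\sup_x\Big|\int K(u)F(x-Mu)\,du-F(x)\Big|\le C_0A .
$$
*If $\|O-O_0\|\le A^{s-2}$, then $\|M(O_0,A)^{-1}M(O,A)\|\le2$, and hence $\|K_{O,A}*F-F\|_\infty\le C_0A$.*

*Proof.* We use the classical approximation by band-limited functions (Nikol'skii, 1975). Let $\chi$ be a real Schwartz function on $\mathbb R$ whose Fourier transform has compact support and equals $1$ near zero. For any $A>0$, put $h_k=A^{1/\beta_k}$ and let $f_A$ be the convolution of $f$ with $\prod_kh_k^{-1}\chi(z_k/h_k)$. Smoothing one variable at a time and using Taylor's formula gives $\|f_A-f\|_\infty\le CA$.

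Bernstein's inequality states that a bounded function $u$ with spectrum in $\prod_k[-\tau_k,\tau_k]$ satisfies $\|D^\alpha u\|_\infty\le\|u\|_\infty\prod_k\tau_k^{\alpha_k}$. Hence
$$
\|D^\alpha(f_A-f_{2A})\|_\infty\le CA^{1-\sum_k\alpha_k/\beta_k}.
$$
For $|\alpha|=\nu$ the exponent is negative, and $\|D^\alpha f_A\|_\infty\to0$ as $A\to\infty$. Summing over $A,2A,4A,\dots$ gives $\|D^\alpha f_A\|_\infty\le CA\prod_kh_k^{-\alpha_k}$.

With $T=M(O_0,A)^{-1}M$, the $k$th coordinate of $\Theta Mu$ is $h_k(Tu)_k$. So the derivatives of order $\nu$ of $u\mapsto f_A(\Theta x-\Theta Mu)$ are bounded by $CA$. Taylor's formula and the moment conditions give the first assertion. The second follows from $\|H(A)^{-1}\|\le A^{2-s}$ and $\|H(A)\|\le1$. ∎

For a kernel $J$ supported in $\{|x|\le4\rho\}$ and a point $|x|\le4\rho$, define
$$
\hat J(x)=\frac1n\sum_{i=1}^n\frac{J(x-X_i)\,Y_i}{g(X_i)},
$$
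which has mean $J*F(x)$. Suppose that
$$
\|J\|_1\le C,\qquad\|J\|_\infty\le C/V. \tag{8}
$$
The variable $Z=VJ(x-X)Y/g(X)$ satisfies $|Z|\le C(L+|\varepsilon|)$. For small $c_1$, therefore, $\mathbb EZ^2e^{c_1|Z|}\le CV^2\|J\|_2^2\le CV$. Using $e^y\le1+y+y^2e^{|y|}$, we obtain
$$
\mathbb E_F\exp\{unV(\hat J(x)-J*F(x))\}\le\exp(C_1nVu^2),\qquad|u|\le c_1 . \tag{9}
$$
Consequently,
$$
\mathbb P_F\{|\hat J(x)-J*F(x)|>y\}\le2\exp\{-cnV\min(y,y^2)\}. \tag{10}
$$

Following Goldenshluger and Lepski (2008, 2009), we exploit the commutativity of convolution. The kernel $J\diamond J'=J+J'-J*J'$ is symmetric in $J$ and $J'$, and
$$
(J\diamond J')*F-F=(J*F-F)-J'*(J*F-F). \tag{11}
$$
It satisfies (8), with a larger constant, whenever $J$ and $J'$ do. The next lemma combines such kernels by a min–max rule of the kind used by Juditsky and Nemirovski (2018); see also Cai and Low (2004).

**Lemma 3.** *Let $\mathcal J$ be a nonempty finite family of kernels supported in $\{|x|\le2\rho\}$ and satisfying (8). Put $\zeta=\ln(2|\mathcal J|)/(nV)$. The estimator $\min_{J\in\mathcal J}\max_{J'\in\mathcal J}\widehat{J\diamond J'}(0)$ has risk at most*
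$$
C\min_{J\in\mathcal J}\sup_{|x|\le2\rho}|J*F(x)-F(x)|+C(\sqrt\zeta+\zeta).
$$

*Proof.* If all entries in one row of a symmetric matrix are within $y$ of a number, then so is its min–max: use that row for the upper bound and the corresponding column for the lower bound. Take the row of the minimizing $J$. Its biases are bounded by (11). Its largest stochastic error has $L_r$ norm at most $C(\sqrt\zeta+\zeta)$, by (10) and a union bound. ∎

### 3.5. Proof of Theorem 2

**Lower bound.** Apply the first step of Section 3.2 with $n_1=n'$. The four open intervals of radius $aA_1/3$ centred at $\sigma_1aA_1$, $\sigma_1\in\{\pm1/3,\pm1\}$, are disjoint. The two estimates fall in at most two of them. So for some $\sigma_1$, both miss the corresponding interval with probability at least $1/2$ under $F_0=0$. By (6), this probability is at least $3/8$ under some $F_1\in\mathbb F$ with $F_1(0)=\sigma_1aA_1$. Both risks at $F_1$ are then at least $cA_1$, whence
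$$
\Pi(n,n')\ge c\,(n/n')\ln n' .
$$
If $n'/n<R$, this suffices for large $n$. Otherwise, Theorem 1 with $n_1=n$ and $n_2=n'$ also gives $\Pi(n,n')\ge c\min\{\ln n,\ln(n'/n)\}=c\ln(n'/n)$.

**Upper bound.** We show that either $F$ is smooth enough to be estimated well from $n$ observations, or few orientations remain plausible after $n'$ observations. Write $\lambda=\lambda(n,n')$. Minimizing $\ln x+x^{-1}\ln n'$ over $x$ shows that $\lambda\ge1+\ln\ln n'$, and clearly $\lambda\le4\ln n$. Put
$$
A=(\lambda/n)^{1/s},\qquad A'=(\lambda/n')^{1/s},\qquad K_O=K_{O,A}.
$$
Let $\mathcal G$ be a $(1/n')$-net of $\mathcal O$, and let $\mathcal X$ be an $A^{1/\beta_*}$-net of $\{|x|\le3\rho\}$, each with at most $n^C$ elements. Let $O_*\in\mathcal G$ be nearest to $O_0$. The second assertion of Lemma 2 applies to $O_*$ at both levels $A$ and $A'$.

*Screening.* Use the first $\lfloor n'/2\rfloor$ observations. Let $\hat{\mathcal G}$ consist of those $O\in\mathcal G$ for which
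$$
|\hat J(x)|\le C_2A\qquad\text{for all }J=K_O*K_{O'}-K_{O'},\ \ O'\in\mathcal G,\ \ x\in\mathcal X .
$$
These kernels satisfy (8) with $V=A^{s-2}$, and $n'VA^2=\lambda n'/n\ge\ln n'$. Let $\Omega$ be the event that all these statistics are within $C_2A/2$ of their means. By (10), we can fix $C_2\ge2\|K\|_1C_0$ such that $\mathbb P_F(\Omega^c)\le(n')^{-r}$ for large $n$.

On $\Omega$, Lemma 2 gives $O_*\in\hat{\mathcal G}$. Taking $O'=O_*$ and using Lemma 2 and the Hölder continuity of $F$, we also see that on $\Omega$ every $O\in\hat{\mathcal G}$ satisfies
$$
\sup_{|x|\le3\rho}|K_O*F(x)-F(x)|\le C_3A . \tag{12}
$$
Call $O\in\mathcal G$ *compatible* with $F$ if (12) holds. Call a pair $(O,O')\in\mathcal G^2$ *distant* if $\|M(O,A)^{-1}M(O',A)\|>\ln n$.

*The two estimators.* Let $\hat F_n$ be the estimator of Lemma 3 for the family of all $K_O*K_{O'}$ with $(O,O')$ distant.

To define $\hat F_{n'}$, choose a smallest set $\mathcal G'\subset\hat{\mathcal G}$ such that every $O\in\hat{\mathcal G}$ has some $O'\in\mathcal G'$ with $\|M(O,A')^{-1}M(O',A')\|\le2$. Apply Lemma 3 to $\{K_{O',A'}:O'\in\mathcal G'\}$, using the second half of the $n'$ observations, and truncate the result to $[-L,L]$. If either family is empty, the corresponding estimator is $0$. Neither construction uses $F$.

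*Case 1: some distant pair has both members compatible.* For any distant pair, write $M=M(O,A)$ and $M'=M(O',A)$. Then
$$
K_O*K_{O'}(x)=A^{2-s}\int K(u)\,K(M^{-1}x-M^{-1}M'u)\,du .
$$
The integrand is supported in the intersection of $\{|u|\le\rho\}$ with a slab of width $2\rho/\|M^{-1}M'\|$. Thus the family defining $\hat F_n$ satisfies (8) with $V=A^{s-2}\ln n$, and in Lemma 3 we have $\zeta\le C/(nA^{s-2})\le CA^2$. For the compatible pair,
$$
K_O*K_{O'}*F-F=K_O*(K_{O'}*F-F)+(K_O*F-F)
$$
is bounded by $CA$ on $\{|x|\le2\rho\}$. Hence $\mathcal R_n(\hat F_n,F)\le CA$, that is, $\pi_n\le C\lambda$.

*Case 2: there is no such pair.* On $\Omega$, no pair in $\hat{\mathcal G}$ is distant. Changing the level from $A$ to $A'$ conjugates $M(O,A)^{-1}M(O',A)$ by $H(A')^{-1}H(A)$. Therefore
$$
\|M(O,A')^{-1}M(O',A')\|\le(A/A')^{s-2}\ln n\le\Lambda:=(n'/n)\ln n,\qquad O,O'\in\hat{\mathcal G}.
$$
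The matrices $T_O=M(O_*,A')^{-1}M(O,A')$, $O\in\hat{\mathcal G}$, thus satisfy $\|T_O^{\pm1}\|\le\Lambda$. By a volume comparison, they contain a $\Lambda^{-1}$-net of cardinality at most $(1+2\Lambda^2)^{d^2}$. Since
$$
\|M(O,A')^{-1}M(O',A')\|=\|T_O^{-1}T_{O'}\|\le1+\Lambda\|T_O-T_{O'}\|,
$$
this net is an admissible choice for $\mathcal G'$. As $\ln\Lambda\le2\lambda$, we get $\ln(2|\mathcal G'|)\le C\lambda$.

The element $O'\in\mathcal G'$ assigned to $O_*$ satisfies $\|M(O_0,A')^{-1}M(O',A')\|\le4$. Its bias is at most $C_0A'$ by Lemma 2. Apply Lemma 3 conditionally on the first half of the sample, with $\zeta\le C\lambda/(n'A'^{\,s-2})=CA'^{\,2}$. On $\Omega$ the conditional risk is at most $CA'$, and $\Omega^c$ adds at most $2L/n'$ to the risk. Hence $\pi_{n'}\le C\lambda$. ∎

### 3.6. Proof of Theorem 3

We maintain a distribution on pairs (orientation, value at $0$) and update it by pairwise tests. Posterior-like distributions built from tests appear in Baraud (2021), with a different formula. The telescoping step is modelled on the cumulative risk bound for Bayes mixtures (see Yang and Barron, 1999).

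**Tests.** Let $\mu$ be the product of the Haar and uniform probabilities on $\mathcal O\times[-L,L]$. For $l\ge0$, batch $l$ consists of the observations with indices $2^l\le i<2^{l+1}$. Set
$$
\eta=\min\Big\{\frac1{2L},\frac1{8C_0(1+\|K\|_1)}\Big\},\qquad u=\min\Big\{\frac{c_1}{2L},\frac1{8C_1}\Big\},\qquad\kappa=\frac{u\eta^{s-2}}{16}.
$$
For $\xi=(O,v)$ and $\xi'=(O',v')$, put $\delta=|v-v'|$. If $2^l\delta^s<1$, let $T_l(\xi,\xi')=0$. Otherwise let $A=\eta\delta$ and $J=K_{O,A}\diamond K_{O',A}$, compute $\hat J$ from batch $l$, and put
$$
T_l(\xi,\xi')=u\,2^lA^{s-2}(v'-v)\Big(\hat J(0)-\frac{v+v'}2\Big).
$$
For fixed data, $T_l$ is bounded, measurable and antisymmetric.

Fix $F\in\mathbb F$ and an integer $k\ge1$. Write $v_0=F(0)$ and
$$
\mathcal U=\big\{(O,v):\ \|O-O_0\|\le(\eta2^{-k/s})^{s-2},\ |v-v_0|\le2^{-k/s}/8\big\}.
$$
Then $\mu(\mathcal U)\ge e^{-Ck}$.

Let $\xi\in\mathcal U$ and $l\le k$. If $2^l\delta^s\ge1$, then $\delta\ge2^{-k/s}$, so Lemma 2 and (11) give $|J*F(0)-v|\le\delta/4$. By (9),
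$$
\ln\mathbb E_Fe^{T_l(\xi,\xi')}\le2^lA^{s-2}\delta^2(-u/4+C_1u^2)\le-2\kappa2^l\delta^s.
$$
Including the case $2^l\delta^s<1$, we have for all $\xi'$
$$
\mathbb E_Fe^{T_l(\xi,\xi')}\le\exp\{2\kappa-2\kappa2^l|v-v'|^s\}. \tag{13}
$$

**The update.** Starting from $w_0=1$, define probability densities with respect to $\mu$ by
$$
\Gamma_l(\xi)=\int e^{T_l(\xi,\xi')+\kappa2^l|v-v'|^s}w_l(\xi')\,\mu(d\xi'),\qquad Z_l=\int\frac{w_l}{\Gamma_l}\,d\mu,\qquad w_{l+1}=\frac{w_l}{Z_l\Gamma_l}.
$$
Let $\hat v_l$ be the median of $v$ under $w_{l+1}\,d\mu$. It depends neither on $F$ nor on $k$.

By definition, $Z_l^{-1}=\int w_{l+1}^2w_l^{-1}\Gamma_l\,d\mu$. Write this as a double integral and symmetrize in $\xi,\xi'$. By antisymmetry and the arithmetic–geometric mean inequality,
$$
\frac12\left[\frac{w_{l+1}^2(\xi)\,w_l(\xi')}{w_l(\xi)}e^{T_l(\xi,\xi')}+\frac{w_{l+1}^2(\xi')\,w_l(\xi)}{w_l(\xi')}e^{T_l(\xi',\xi)}\right]\ge w_{l+1}(\xi)\,w_{l+1}(\xi').
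$$
Hence
$$
Z_l^{-1}\ge\iint e^{\kappa2^l|v-v'|^s}w_{l+1}(\xi)\,w_{l+1}(\xi')\,\mu(d\xi)\mu(d\xi')\ge1 . \tag{14}
$$
The bound $Z_l\le1$ is an integral form of an inequality for reciprocal matrices (Stein and Mizzi, 2007).

**The error in one batch.** Put
$$
\Delta_l=|\hat v_l-v_0|,\qquad y_l=\kappa2^l(\Delta_l/4)^s,\qquad S_l=\int e^{-\kappa2^{l-s}|v-v_0|^s}w_l\,d\mu\le1 .
$$
Let $P$ be the mass of $\{|v-v_0|\le\Delta_l/2\}$ under $w_{l+1}\,d\mu$. The half of the mass lying beyond the median is at distance at least $\Delta_l/2$ from this set. So (14) gives $Z_l^{-1}\ge Pe^{y_l}/2$. Consequently $S_{l+1}\le P+e^{-y_l}\le3Z_l^{-1}e^{-y_l}$. Multiplying over $l<k$ and using $Z_k\le1$, $S_0\le1$, we get
$$
\exp\Big(\sum_{l<k}y_l\Big)\le3^k\prod_{l=0}^k(Z_lS_l)^{-1}. \tag{15}
$$

**Telescoping.** We have $w_{k+1}^{-1}=\prod_{l\le k}Z_l\Gamma_l$ and $\int_{\mathcal U}w_{k+1}\,d\mu\le1$. The Cauchy–Schwarz inequality gives $\mu(\mathcal U)^2\le\int_{\mathcal U}w_{k+1}^{-1}\,d\mu$. Thus
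$$
\prod_{l=0}^k(Z_lS_l)^{-1}\le\mu(\mathcal U)^{-2}\int_{\mathcal U}\prod_{l=0}^k\frac{\Gamma_l(\xi)}{S_l}\,\mu(d\xi). \tag{16}
$$
For $\xi\in\mathcal U$ and $l\le k$, we have $2^l|v-v'|^s\ge2^{l-s}|v'-v_0|^s-1$. The quantities $w_l$ and $S_l$ depend only on the batches before $l$. By (13), the conditional expectation of $\Gamma_l(\xi)/S_l$ given those batches is at most $e^{3\kappa}$. Now (15) and (16) yield
$$
\mathbb E_F\exp\Big(\sum_{l<k}y_l\Big)\le3^ke^{3\kappa(k+1)}\mu(\mathcal U)^{-1}\le e^{Ck}.
$$
By Jensen's inequality,
$$
\sum_{l<k}2^l\,\mathbb E_F|\hat v_l-F(0)|^s\le Ck\qquad\text{for all }k\ge1,\ F\in\mathbb F. \tag{17}
$$

**Conclusion.** Let $\check F_n=\hat v_l$ for $2^{l+1}-1\le n<2^{l+2}-1$. Then (17) proves both assertions for $r=s$.

For general $r$, fix an integer $\iota>r/s$ and put $\bar n=\lfloor n/(2\iota-1)\rfloor$. Let $\hat F_n$ be the median of $2\iota-1$ copies of $\check F_{\bar n}$ computed from disjoint subsamples, with $\hat F_n=0$ if $\bar n=0$. Writing $\zeta=\mathbb E_F|\check F_{\bar n}-v_0|^s$, we have
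$$
\mathbb P_F\{|\hat F_n-v_0|>y\}\le(4\zeta/y^s)^\iota .
$$
Integration gives $\mathcal R_n(\hat F_n,F)^s\le C\zeta$. Each value of $\bar n$ occurs at most $2\iota-1$ times, so both assertions carry over. ∎

### 3.7. Proof of Proposition 1

Put $A=n^{-1/s}$. If $m=d$, then $\|M(O_0,A)^{-1}M(I,A)\|=1$. By Lemma 2 and (10), $\hat K_{I,A}(0)$ has risk at most $CA$, uniformly over $\mathbb F$.

For $m<d$ we first estimate the index space by average derivatives (Härdle and Stoker, 1989). Let $\mathcal B=\{|x|<2\rho\}$. Take $\phi_i\in C_c^\infty(\mathcal B)$, $i\ge1$, with $\|\nabla\phi_i\|_\infty\le2^{-i}$, whose span is dense in $C_c^\infty(\mathcal B)$ for the $C^1$ norm. Define $\Phi:\mathbb R^d\to\ell^2$ by
$$
\Phi u=\Big(\int F(x)\,u^\top\nabla\phi_i(x)\,dx\Big)_{i\ge1}.
$$
Its kernel consists of the directions in which the distributional derivative of $F$ vanishes on $\mathcal B$. Thus $F$ is constant along segments in $\mathcal B$ parallel to $\ker\Phi$. Also $\ker\Phi\supset\ker\Theta$, so $\dim\ker\Phi\ge d-m$.

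Define $\hat\Phi$ by replacing each integral with the average of $Yu^\top\nabla\phi_i(X)/g(X)$ over the first half of the sample. By the Minkowski and Marcinkiewicz–Zygmund inequalities, $\zeta=\|\hat\Phi-\Phi\|$ has $L_r$ norm at most $Cn^{-1/2}$.

Choose $\hat O\in\mathcal O$ measurably so that its last $d-m$ rows are eigenvectors of $\hat\Phi^*\hat\Phi$ for the $d-m$ smallest eigenvalues. For $u$ in their span, the Courant–Fischer theorem gives $\|\hat\Phi u\|\le\zeta|u|$, and so $\|\Phi u\|\le2\zeta|u|$. The orthogonal projection $u_0$ of $u$ on $\ker\Phi$ therefore satisfies $|u-u_0|\le C_F\zeta|u|$. Here and below $C_F$ may depend on $F$, but not on $n$.

Let $\hat F_n=\hat K_{\hat O,A}(0)$, computed from the second half of the sample (and $\hat F_1=0$). Write $M(\hat O,A)=M_1+M_2$, where $M_1$ retains the first $m$ columns and $M_2$ the others. For $|z|<\rho$, apply the preceding paragraph to $u=M_2z$. The points $-M_1z$ and $-M_1z-u_0$ lie in $\mathcal B$, so $F$ takes the same value at both. Hence
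$$
|F(-M_1z-M_2z)-F(-M_1z)|\le C_F\zeta^{\min(\beta,1)}.
$$
Since $\|M(O_0,A)^{-1}M_1\|\le1$, Lemma 2 applies to $M_1$. Together with (10), this gives
$$
\mathcal R_n(\hat F_n,F)\le Cn^{-1/s}+C_Fn^{-\min(\beta,1)/2}.
$$
Finally, $1/s=\beta/(2\beta+m)\le\min(\beta,1)/2$, because $2\beta+m\ge2$. ∎

### 3.8. Proofs of the corollaries

*Corollary 1.* Under (b), $\ln(n_j/n_{j-1})$ is eventually at least a fixed positive multiple of $\ln n_j$. After discarding finitely many terms, Theorem 1 gives (a).

In case (III), (a) fails by Proposition 1. If $\liminf\ln n_j/\ln n_{j-1}=1$, choose infinitely many disjoint pairs $(n_{j-1},n_j)$ along which this ratio tends to $1$. Along them, $\lambda(n_{j-1},n_j)=o(\ln n_{j-1})$. Use the estimators constructed in Section 3.5 on these pairs. Then $\liminf_j\pi_{n_j}/\ln n_j=0$ for every $F\in\mathbb F$, so (a) fails. ∎

*Corollary 2.* The upper bound follows from Theorem 3 and Markov's inequality.

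For the lower bound, let $n_j=2^{kj}$, where $k=\lceil C\lambda\rceil$ and $C$ is large. Apply Theorem 1 to the randomized estimator that draws $n$ uniformly from the integers in $(n_j/2,n_j]$ and returns $\tilde F_n$. For the resulting $F$, at least one eighth of these $n$ have an error of at least $\varkappa(k\ln2/n_j)^{1/s}$ with probability at least $1/8$. For such $n$, $\pi_n\ge ck\ge\lambda$. Each block therefore contributes at least $1/16$ to $\sum n^{-1}$, and there are $\lfloor\ln N/(k\ln2)\rfloor$ blocks up to $N$. ∎

## 4. Discussion

**Sharpness.** Theorem 2 gives the exact order of the unavoidable price for two sample sizes, and Corollary 2 gives the order of its frequency. We have not characterized all sequences of prices that a single function can impose. Nor have we tracked the constants or their dependence on $L$.

**Uniformity.** When $m<d$, the bound in Proposition 1 cannot be uniform in $F$ under Assumptions 1 and 2, by the lower bound of Serdyukova (2026). Her logarithm therefore has two different meanings. In case (III) it can only be imposed by functions that vary with $n$. In cases (I) and (II) it returns infinitely often at a fixed function.

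**Unknown design and smoothness.** The lower bounds hold a fortiori when $g$ and $\boldsymbol\beta$ are unknown. Our estimators use both, and we leave open whether Theorems 2 and 3 hold without this knowledge.

## References

Antos, A., Györfi, L. and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference* 83.

Baraud, Y. (2021). From robust tests to Bayes-like posterior distributions. arXiv:2107.12011.

Birgé, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* 71.

Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* 25, 2607–2625.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32.

Carroll, R. J., Fan, J., Gijbels, I. and Wand, M. P. (1997). Generalized partially linear single-index models. *J. Amer. Statist. Assoc.* 92.

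Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* 14, 1150–1190.

Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $\mathbb L_p$-norm oracle inequalities. *Probab. Theory Related Fields* 143.

Härdle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. *J. Amer. Statist. Assoc.* 84.

Juditsky, A. and Nemirovski, A. (2018). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. arXiv:1804.00355.

Lepski, O. and Rebelles, G. (2020). Structural adaptation in the density model. arXiv:2002.10850.

Lepski, O. and Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. *Ann. Statist.* 42.

Nikol'skii, S. M. (1975). *Approximation of Functions of Several Variables and Imbedding Theorems.* Springer.

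Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

Stein, W. E. and Mizzi, P. J. (2007). The harmonic consistency index for the analytic hierarchy process. *European J. Oper. Res.* 177.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
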